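# What a Bounded Morgana Certifies: Robustness without Information in Merlin-Arthur Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merlin-Arthur classifiers convert two test statistics, completeness and soundness, into a lower bound on the information in an explanation. The bound requires exhaustive search by the adversary, or else the assumption that an adversary as strong as the prover is good enough. We determine what soundness certifies without this assumption. Against an adversary with $T$ calls to the classifier, the smallest sound feature size is given, up to a factor $O(\log T)$, by a linear program that measures how far apart the classes are. Soundness alone guarantees no information until $T$ reaches a constant fraction of the cost of exhaustive search. Publishing the classifier does not help. In the random oracle model, every efficient classifier that tolerates changes to a $\delta$-fraction of its input becomes an efficient, sound Merlin-Arthur classifier without secrets. Its explanation is a feature of the provider's choice plus $\tilde O(1/\delta)$ random pixels. Finally, we give a modified polynomial-time audit that does guarantee information, on any data distribution, at a quadratic cost in feature size.

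## 1 Introduction

An explanation of an automated decision is useful to a regulator only if the provider cannot fake it. Popular attribution methods can be manipulated (Slack et al., 2020), and formally guaranteed explanations are hard to compute (Wäldchen et al., 2021).

Wäldchen, Sharma, Turan, Zimmer and Pokutta (2024) proposed a way around both problems. A prover, Merlin, shows a few pixels to a verifier, Arthur, who names a class or abstains. An adversary, Morgana, looks for pixels that make Arthur name the wrong class. If Merlin fails with probability at most $\epsilon_c$ and Morgana succeeds with probability at most $\epsilon_s$ in each class, their theorem implies that the average precision of Merlin's features satisfies

$$\Pr(M)\ \ge\ 1-\epsilon_c-\frac{\kappa}{\alpha}\cdot\frac{\epsilon_s}{1-\epsilon_c}. \tag{1}$$

Here $\kappa$ is the asymmetric feature correlation of the data, and $\alpha$ is Morgana's success rate relative to Merlin's. Both are assumed to be of constant order. For $\alpha$, the argument is that Morgana can be given at least Merlin's computing power. This step makes the method usable in high dimension, and it underlies the proposal to audit commercial classifiers by testing their soundness.

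In this work, we characterise what such an audit establishes. Exhaustive search forces Merlin's feature to contradict all typical points of the other class simultaneously. A bounded search only forces it to contradict each of them with high probability. Random pixels do this whenever the classes are far apart, even if they say nothing about the class.

### 1.1 Related Work

Selectors can encode the label in their mask (Yu et al., 2019; Jethani et al., 2021), and adversarial selectors were introduced to prevent this (Chang et al., 2019). Bound (1) is the quantitative form of that idea, and later work builds on it (Turan et al., 2025). Wäldchen (2023) studies how hard it is to exploit $\kappa$. For $\alpha$, Wäldchen et al. (2024) give a subset-sum dataset on which it is small, but expect real data to be benign. They also note an analogy between soundness and adversarial robustness, which we turn into an equivalence. Bhattacharjee and von Luxburg (2024) bound the number of samples needed to audit local explanations. Our auditor knows the data distribution exactly.

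Fractional certificates come from query complexity (Aaronson, 2008; Tal, 2013). Goldwasser et al. (2022) use cryptography to plant backdoors that the holder of a secret can trigger. Our main construction has no secret.

Its core is an argument of proximity (Rothblum et al., 2013; Kalai and Rothblum, 2015; Chen et al., 2025). We build it in the manner of Kilian (1992) and Micali (2000), and analyse it by extraction as in Valiant (2008). These techniques are not ours. We add input-dependent weights, and we carry the whole proof inside a mask whose distribution can be made independent of the input.

### 1.2 Contribution

1. We show that exhaustive search is necessary, up to a constant factor, for soundness alone to imply any information (Theorem 2.2).
2. We characterise bounded soundness on every data space by fractional certificates (Theorem 2.4).
3. We show that any efficient robust classifier can have an arbitrary explanation certified, even by an auditor who has all the code (Theorem 2.6). The features can be uninformative even on independent pixels.
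4. We adapt a classical decision tree argument to obtain an efficient audit whose guarantee contains neither $\kappa$ nor $\alpha$ (Theorem 2.7).

## 2 Theoretical Framework

A *data space* consists of a set $D\subseteq\Sigma^d$ over a finite alphabet, a distribution $\mathcal D$ on $D$, and a class map $c:D\to\{-1,1\}$. We identify an input $x$ with its set of *pixels* $(i,x_i)$. A *feature* is a subset $x_S$ of an input, and $S\subseteq[d]$ is its *mask*.

A selector $M$ maps each $y\in\Sigma^d$ to a feature $M(y)\subseteq y$. It has *size* $k$ if it never shows more than $k$ pixels. Arthur is a map $A$ from features to $\{-1,0,1\}$, where $0$ means abstention. As in Wäldchen et al. (2024), average precision and average information are

$$\Pr(M)=\mathbb E_{y\sim\mathcal D}\,\mathbb P_{x\sim\mathcal D}[c(x)=c(y)\mid M(y)\subseteq x],$$

$$I(M)=H(c)-\mathbb E_{y\sim\mathcal D}\,H_{x\sim\mathcal D}(c(x)\mid M(y)\subseteq x).$$

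Logarithms are binary, and $H_b$ is the binary entropy.

A *protocol* is a pair $(M,A)$ that may depend on a random key, drawn independently of the data. Its errors against a Morgana $\widehat M$ are

$$\epsilon_c=\mathbb P[A(M(x))\ne c(x)],\qquad \epsilon_s=\mathbb P[A(\widehat M(x))=-c(x)].$$

For balanced classes, these are within a factor two of the class-wise errors in (1).

Morgana knows $x$, its class, the data space and the distribution of the key. She may output a feature of $x$ of any size, and her running time is unrestricted. We consider two kinds of audit.

- In a **black-box audit**, she evaluates $M$ and $A$ on at most $T$ inputs of her choice.
- In a **white-box audit**, she has the code of $M$ and $A$. The key is a public random oracle, the usual idealisation of a hash function, and she calls it at most $T$ times.

All proofs are in the supplement.

### 2.1 Exhaustive Search Is Necessary

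Our running example is the secret sharing scheme of Shamir (1979).

**Definition 2.1 (Secret-sharing data).** For $1\le m<d$, let $\Sigma$ be the smallest field of characteristic two with at least $d$ elements. A point of $\mathfrak S(d,m)$ lists the values of a polynomial of degree at most $m$ at $d$ fixed, distinct arguments. The coefficient of $X^m$ is $0$ in class $-1$ and $1$ in class $1$. The distribution is uniform.

In either class, any $m$ pixels are independent and uniform. Hence every selector of size $m$ has $I(M)=0$ and $\Pr(M)=1/2$. Two points from different classes share at most $m$ pixels.

**Theorem 2.2.** *Let $1\le k<d$ and $N_k=\binom dk$. On $\mathfrak S(d,k)$ there is a protocol of size $k$ with $\epsilon_c=1/N_k$ such that every black-box audit finds*

$$\epsilon_s\le (T+1)/N_k .$$

*Exhaustive search fools Arthur with probability at least $1/2$.*

### 2.2 A Min-Max Theorem for Bounded Adversaries

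**Definition 2.3 (Fractional certificate size).** $K_\epsilon$ is the least $K\ge1$ for which there are a set $D'\subseteq D$ with $\mathcal D(D')\ge1-\epsilon$ and vectors $v_y\in\mathbb R_{\ge0}^d$, one for each $y\in D'$, such that

$$\sum_i v_y(i)\le K,\qquad \sum_{i:\,x_i\ne y_i}v_y(i)\ge1\quad\text{for all }x\in D'\text{ with }c(x)\ne c(y).$$

The Min-Max theorem of Wäldchen et al. (2024) says that soundness against an optimal Morgana yields a $0/1$ solution of this system. Such a solution consists of features with precision one on $D'$. A bounded Morgana certifies only the linear relaxation.

**Theorem 2.4 (Bounded Min-Max).** *The following hold on every data space.*

1. *Suppose a protocol of size $k\ge1$ has completeness error $\epsilon_c$, and soundness error at most $\epsilon_s$ against every Morgana who evaluates $M$ once. Then $K_{4(\epsilon_c+\epsilon_s)}\le 2k$.*
2. *For every $\epsilon\ge0$, integer $\lambda\ge1$ and selector $E$, there is a protocol with $\epsilon_c\le\epsilon+2^{-\lambda}$ such that every black-box audit finds*
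$$\epsilon_s\le\epsilon+3(T+1)2^{-\lambda}.$$
*Every non-empty feature $M(y)$ consists of $E(y)$ and at most $\lceil K_\epsilon\lambda\rceil+2\lambda$ further pixels.*

Choosing $\lambda=\log T+O(1)$ determines the smallest sound feature size up to a factor $O(\log T)$ and constant changes in the errors.

If points from different classes always differ in at least a $\delta$-fraction of their pixels, uniform weights give $K_0\le1/\delta$. On such data, any explanation $E$ passes the audit once $O(\delta^{-1}\log T)$ pixels are added.

### 2.3 Efficient Forgery without Secrets

The protocol of Theorem 2.4 is inefficient and has a secret key. A regulator could demand a real program and inspect it. Our main result shows that this is not enough.

**Definition 2.5 (Weighted classifier).** A weighted classifier of size $s\ge\max(2,d,|\Sigma|)$ is a Boolean circuit with at most $s$ gates. On input $y$ it outputs a label $f(y)\in\{-1,0,1\}$ and a list of positions of fixed length at most $s$, possibly with repetitions. We write $\Delta(y,x)$ for the fraction of the list of $y$ at which $x$ and $y$ differ. A *$\delta$-attack on $x$ with target $l$* is an input $y$ with $f(y)=l$ and $\Delta(y,x)<\delta$.

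The weights are *uniform* if the list is always $1,\dots,d$. A $\delta$-attack with target $-c(x)$ is then an ordinary adversarial example that changes fewer than $\delta d$ pixels.

**Theorem 2.6 (Forgery).** *Take a weighted classifier of size $s$, a number $\delta\in(0,1]$, an integer $\lambda\ge1$, and any selector $E$ of size at most $d/8$. There are deterministic algorithms $M,A$ with access to a public random oracle, and a number*

$$k=O(\delta^{-1}\lambda^2\log^3 s),$$

*with the following properties. Both algorithms run in time $\mathrm{poly}(s,\lambda,1/\delta)$, apart from one evaluation of $E$.*

1. ***Completeness.*** *$M(y)$ consists of $E(y)$ and at most $k$ further pixels. If $f(y)\ne0$, then $A(M(y))=f(y)$.*
2. ***Soundness.*** *For every white-box Morgana there is an attacker, who runs her once with polynomial overhead, such that for all $x\in\Sigma^d$ and $l\in\{-1,1\}$,*
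$$\mathbb P[A(\widehat M(x))=l]\le\mathbb P[\text{the attacker finds a $\delta$-attack on $x$ with target $l$}]+2(T+k)2^{-\lambda}.$$
3. ***Blindness.*** *If the weights are uniform and $E$ is empty, the mask of $M(y)$ has the same distribution, over the oracle, for every $y$. It contains each position with probability at most $k/d$.*

Morgana may make $2^{\lambda/2}$ calls, so she can be exponentially stronger than Merlin and can run him on inputs of her choice. The theorem also applies when adversarial examples exist but are hard to find.

There is an immediate converse. Any pair $(M,A)$ of size $k$ gives a weighted classifier with $f=A\circ M$, whose list is the mask of $M(y)$ padded to length $k$. A $(1/k)$-attack $y$ satisfies $M(y)\subseteq x$ and so hands Morgana a winning feature. Up to the oracle and the overhead in size, soundness and weighted robustness are thus equivalent for time-bounded auditors too.

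### 2.4 Recovering an Information Guarantee

A guarantee can be restored by examining Merlin on inputs outside the data. Let $G$ be any randomised procedure that completes a feature $z$ to an input containing $z$. It could fill in a baseline value or call a generative model, and it need not be trusted.

For a fixed pair $(M,A)$ of size $k$, the *cross-examination* on $x$ starts with $z_0=\varnothing$. For $j=1,\dots,4k$ it sets

$$y_j=G(z_{j-1}),\qquad z_j=z_{j-1}\cup x_{S_j},$$

where $S_j$ is the mask of $M(y_j)$. It outputs $M^*(x)=z_{4k}$. Besides $\epsilon_c$, the auditor records two quantities:

- $\epsilon_a$ is the expected fraction of rounds in which $A(M(y_j))=0$.
- $\epsilon_\times$ is the probability that, in some round, $M(y_j)$ and $M(x)$ agree on all shared positions but convince Arthur of opposite classes.

Both can be estimated on a test set with $4k+1$ calls to Merlin per point.

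**Theorem 2.7 (Cross-examination).** *Let $\epsilon=\epsilon_c+2\epsilon_a+\epsilon_\times\le1/2$. On every data space and for every $G$, the selector $M^*$ has size $4k^2$. Averaged over the coins of $G$, it satisfies*

$$\Pr(M^*)\ge1-2\epsilon,\qquad I(M^*)\ge H(c)-H_b(\epsilon).$$

The counting argument is that of Blum and Impagliazzo (1987), in the majority-vote form of Brakerski et al. (2011). That sequential selectors cannot leak through their mask is also known (Oosterhuis et al., 2024). Together, these ideas replace $\kappa$ and $\alpha$ by measurable quantities.

## 3 Implementation

We now describe the protocol of Theorem 2.6. Merlin commits to an input $y$ and proves that it has the claimed label. The hash of his commitment selects random pixels of $y$, which he must show. The proof itself is written into the mask.

We use two published tools.

**PCPs of proximity** (Ben-Sasson et al., 2006; Dinur, 2007). There are constants $q\in\mathbb N$ and $\gamma\in(0,1]$ with the following property. From a satisfiable circuit $C$ one can construct, in polynomial time, a list of tests that each read $q$ bits of a pair $(u,\pi)$. If $C(u)=1$, a proof $\pi$ passing all tests can be computed in polynomial time. For every $(u,\pi)$, the fraction of failed tests is at least $\gamma$ times the relative Hamming distance from $u$ to $C^{-1}(1)$.

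**Codes** (Spielman, 1996). There are binary codes of linear length that can be encoded, and decoded from a constant fraction $\rho>0$ of errors, in polynomial time.

To carry the proof, we use the parity embedding of Anderson and Petitcolas (1998).

**Lemma 3.1 (Mask channel).** *Let $d\ge8\ell$. There are polynomial-time procedures $\mathrm{Write}$ (randomised) and $\mathrm{Read}$ with the following property. For $|S_0|\le d/4$ and $\mu\in\{0,1\}^\ell$, the mask $S=\mathrm{Write}(S_0,\mu)$ consists of $S_0$ and at most $2\ell$ further positions, and $\mathrm{Read}(S)=\mu$. If $S_0$ consists of $t$ independent uniform positions and $\mu$ is independent of them, each position lies in $S$ with probability at most $(t+4\ell)/d$.*

**The committed word.** The word $u(y)$ has two halves. The first is a *table* with one entry $(i,y_i)$ for each position $i$ in the list of $y$. An entry has $\beta=O(\log s)$ bits. The second half is the codeword of $y$. We repeat the table and the codeword until the halves have equal length, and write $L$ for the resulting number of entries.

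The circuit $C_l$ accepts exactly the words $u(y)$ with $f(y)=l$. It decodes $y$ and recomputes the word, so it has size $\mathrm{poly}(s)$. If $f$ never takes the value $l$, Arthur never answers $l$.

**The commitment.** We split the oracle into independent random functions Hash, Chal, Pad and Coin. Hash has outputs of $\sigma=2\lambda+2$ bits.

In the Merkle tree of a string, the leaves are labelled by its bits, each padded to length $\sigma$. An inner node $v$ whose children have labels $a,b$ gets the label $\mathrm{Hash}(v,a,b)$. An *opening* of a bit consists of that bit and the sibling labels along its path to the root. We pad all committed strings to a common length $2^h$, where $h=O(\log s)$.

Set

$$\theta=\min\Big(\frac\rho2,\frac{\delta}{4\beta}\Big),\quad t=\Big\lceil\frac{\lambda}{\gamma\theta}\Big\rceil,\quad \ell=\sigma+1+t(q+\beta)(1+\sigma h),\quad k=8(t+2\ell).$$

If $d<k$, Merlin shows everything, and Arthur evaluates $f$ on complete inputs and abstains otherwise. If $d\ge k$, they follow Algorithm 1.

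> **Algorithm 1: Forged Merlin-Arthur classifier**
>
> **Merlin**, on an input $y$ with $l=f(y)\neq0$:
> 1. Compute $u(y)$, its proof $\pi$ for $C_l$, and the Merkle root $R$ of $(u(y),\pi)$.
> 2. Read from $\mathrm{Chal}(l,R)$ independent uniform choices of $t$ tests and $t$ table entries.
> 3. Let $B$ consist of $l$ and the openings of all bits in these tests and entries.
> 4. Let $S_0$ consist of the mask of $E(y)$ and the positions named in the chosen entries.
> 5. Show $y_S$, where $S=\mathrm{Write}\big(S_0,(R,\,B\oplus\mathrm{Pad}(R))\big)$. Write takes its coins from $\mathrm{Coin}(y)$.
>
> If $f(y)=0$, Merlin also takes the $t$ entries and a uniform $\ell$-bit message from $\mathrm{Coin}(y)$, and uses these in steps 4 and 5.
>
> **Arthur**, on a feature $z$:
> 1. Read the mask, recover $R$ and $B$, and evaluate $\mathrm{Chal}(l,R)$.
> 2. Answer $l$ if all openings are valid, all chosen tests pass, and every opened entry is a pixel of $z$. Otherwise abstain.

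### 3.1 Manipulating an Audit

The forgery needs no special structure in the data. In both parts below we use uniform weights and an empty $E$, and expectations are over the oracle.

**Corollary 3.2.**

1. ***Independent pixels.*** *Suppose the pixels are independent. Let $f$ have size $s$, and suppose that with probability $1-\epsilon$ it is correct and cannot be moved to the wrong class by changing fewer than $r$ pixels, where $1\le r\le d$. The forged protocol has $\epsilon_c\le\epsilon$ and $\epsilon_s\le\epsilon+2(T+k)2^{-\lambda}$, but*
$$\mathbb E\,I(M)=O(\lambda^2\log^3 s\,/\,r).$$
2. ***Hidden discrimination.*** *Let the decision equal a uniform protected attribute $x_0\in\{-1,1\}$. Given $x_0$, let $d$ binary proxies agree with it independently with probability $(1+b)/2$, where $0<b\le1$. There is a protocol of size $k=O(b^{-1}\lambda^2\log^3d)$ that never shows $x_0$. Both of its errors are at most $e^{-b^2d/8}+2(T+k)2^{-\lambda}$, but*
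$$\mathbb E\,I(M)=O(b\lambda^2\log^3 d).$$

For example, take $b=d^{-1/3}$ and $\lambda=\lceil\log^2d\rceil$. An employer then decides by the protected attribute and passes every polynomial-time soundness audit with negligible errors. The displayed pixels carry only $\tilde O(d^{-1/3})$ bits about that attribute.

### 3.2 Comparison with the Theoretical Bound

On secret-sharing data the gap is superpolynomial, and we can locate the failure of (1). Fix the oracle. Let $F_l$ be the set of features with which Merlin succeeds in class $l$, and let $F_l^*$ be the set of points containing one of them. Write $\mathbb P_l$ for probability within class $l$. In Wäldchen et al. (2024),

$$\alpha=\min_l\frac{\mathbb P_{-l}[A(\widehat M(x))=l\mid F_l^*]}{\mathbb P_l[A(M(x))=l\mid F_l^*]},$$

and $\kappa$ enters the proof of (1) through the ratios

$$\kappa_l(z,F_l)=\frac{\mathbb P_{-l}[z\subseteq x\mid F_l^*]}{\mathbb P_l[z\subseteq x\mid F_l^*]},\qquad z\in F_l .$$

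**Corollary 3.3.** *For large $d$, the following hold on $\mathfrak S(d,\lfloor d/2\rfloor)$.*

1. *There is an efficient protocol of size $k=O(\log^7d)$ with $\epsilon_c=0$, white-box soundness error $\epsilon_s\le2(T+k)d^{-\log d}$, and $I(M)=0$.*
2. *For this protocol, $\kappa_l(z,F_l)\le10/9$ for all $z\in F_l$, while $\mathbb E\,\alpha\le\frac{10}{9}\epsilon_s$.*
3. *Against exhaustive search, every protocol of size at most $c_0\sqrt d/\log d$ has $\epsilon_c+\epsilon_s\ge9/10$. Here $c_0>0$ is an absolute constant.*

The failure is therefore due to $\alpha$ alone. A better treatment of feature correlation cannot repair it.

## 4 Discussion and Limitations

Bounded soundness does certify something useful. If an auditor can reverse the decision by editing $x$ into $y$, then $M(y)$ must show an edited pixel. A protected attribute that flips the decision by itself is therefore exposed. Discrimination through many weak proxies need not be.

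Theorem 2.6 is proved in the random oracle model, whereas Theorems 2.2, 2.4 and 2.7 need no cryptographic assumption. The forgery is asymptotic, its overhead is far too large for inputs of MNIST size, and we report no experiments. It also concerns a provider who designs Arthur to deceive. We do not claim that gradient training finds such a strategy.

Cross-examination asks more of the classifier than the original audit does. Merlin must usually convince Arthur on the completed inputs, and features for opposite classes must contradict each other. Some honest classifiers will not meet these conditions.

We leave open whether, for independent pixels, a small $K_\epsilon$ implies that some sequential selector of size $\mathrm{poly}(K_\epsilon)$ is informative. This question is close to the approach of Lovett and Zhang (2023) to the Aaronson-Ambainis conjecture.

## 5 Conclusion

An optimal Morgana certifies that Merlin's features determine the class on most of the data. A bounded Morgana certifies the fractional relaxation of this statement, which is a form of robustness. In the random oracle model, a provider with a robust classifier can exploit the difference efficiently and in full view of the auditor. An information guarantee therefore needs more than soundness, and cross-examination supplies one from measurable quantities.

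# Supplementary Material

## A Theoretical Details

### A.1 Exhaustive Search

*Proof of Theorem 2.2.* The key assigns an independent uniform $k$-set $S(y)$ to each $y\in D$. Put $M(y)=y_{S(y)}$ on $D$ and $M(y)=\varnothing$ elsewhere. Arthur answers $l$ if Merlin uses the feature in class $l$ and not in class $-l$. Otherwise he abstains.

By interpolation, every feature with $k$ pixels lies in exactly one point of each class. Merlin fails on $y$ exactly when the point $y'$ of the other class containing $M(y)$ has $S(y')=S(y)$. This has probability $1/N_k$.

For soundness, fix $x$ and tell Morgana the sets $S(y)$ for the whole class of $x$. Treat her output as one more query to $A$. Each query can now be answered by revealing $S(y)$ for at most one point $y$ of the other class. She wins only if one of these points has $M(y)\subseteq x$. Since $x$ and $y$ share at most $k$ pixels, a newly revealed set achieves this with probability at most $1/N_k$. A union bound gives $\epsilon_s\le(T+1)/N_k$.

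Finally, the $k$-pixel features of $x$ lie in distinct points of the other class. Given $S(x)$, each of the $N_k-1$ features other than $M(x)$ thus fools Arthur independently with probability $1/N_k$. Exhaustive search succeeds with probability $1-(1-1/N_k)^{N_k-1}\ge1/2$. ∎

### A.2 Bounded Min-Max Theorem

*Proof of Theorem 2.4, part 1.* With probabilities over the key, define

$$g(x)=\max_{y}\ \mathbb P[M(y)\subseteq x\text{ and }A(M(y))=-c(x)].$$

Morgana can evaluate $M$ at a maximiser, so $\mathbb E\,g(x)\le\epsilon_s$. Let $D'$ be the set of points with $g(x)\le1/4$ and $\mathbb P[A(M(x))\ne c(x)]\le1/4$. By Markov's inequality, $\mathcal D(D')\ge1-4(\epsilon_c+\epsilon_s)$.

For $x,y\in D'$ of different classes,

$$\mathbb P[M(y)\not\subseteq x]\ge\mathbb P[A(M(y))=c(y)]-g(x)\ge\tfrac12 .$$

Let $v_y(i)$ be twice the probability that $M(y)$ shows position $i$. These weights sum to at most $2k$. By a union bound, they sum to at least $1$ over the positions where $x$ and $y$ differ. ∎

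*Proof of part 2.* Take $D'$ and $v_y$ from Definition 2.3, and increase the weights until they sum to exactly $K=K_\epsilon$. For each $y\in D'$, the key contains a set $S(y)$ of $\lceil K\lambda\rceil$ independent draws from $v_y/K$. For $x\in D'$ of the other class,

$$\mathbb P[y_{S(y)}\subseteq x]\le(1-1/K)^{\lceil K\lambda\rceil}\le 2^{-\lambda}. \tag{2}$$

The key also gives every non-empty, incomplete feature an independent colour. The colours $1$ and $-1$ each have probability $p=2^{-\lambda}$, and the colour is $0$ otherwise. Arthur answers the colour. On complete inputs in $D$ he answers $c$, and in the remaining cases he abstains.

For $y\notin D'$, Merlin sends $\varnothing$. For $y\in D'$, he starts from $E(y)\cup y_{S(y)}$. If at most $2\lambda$ pixels remain, he shows all of $y$. Otherwise he goes in a fixed order through the $4^\lambda$ ways of adding a subset of the first $2\lambda$ remaining pixels. He sends the first feature of colour $c(y)$, or $\varnothing$ if there is none. The latter happens with probability $(1-p)^{4^\lambda}\le2^{-\lambda}$, which proves completeness.

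For soundness, fix $x\in D'$. Reveal $S(y)$ whenever Morgana queries $M(y)$, and treat her output as one more query to $A$. Her view is a conjunction of conditions, each on a single set $S(y)$ or a single colour. These variables therefore remain independent given her view.

If a colour has not been revealed, she knows at most that it differs from $1$, from $-1$, or from both. It is then non-zero with conditional probability at most $\max(2p,\,p/(1-p))=2p$. Hence, except with probability $2p(T+1)$, every incomplete feature accepted in her queries was first returned by Merlin.

At the first query to $M(y)$, the set $S(y)$ is independent of her view. By (2), except with probability $T2^{-\lambda}$, no non-empty feature returned for the other class is contained in $x$. The only complete feature of $x$ is $x$ itself, which Arthur classifies correctly. Adding the mass outside $D'$ gives the claim. ∎

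### A.3 The Mask Channel

*Proof of Lemma 3.1.* Partition $[d]$ into $2\ell$ cells, each of size at least $\lfloor d/(2\ell)\rfloor\ge d/(4\ell)+1$. Call a cell *crowded* if at most one of its positions is missing from $S_0$. A crowded cell contains at least $d/(4\ell)$ positions of $S_0$, so at most $\ell$ cells are crowded.

Write fills every crowded cell. It then takes the first $\ell$ uncrowded cells. In the $j$-th of these, it adds one uniformly chosen missing position if the parity of the number of shown positions differs from $\mu_j$.

The full cells are now exactly the crowded ones. Read returns the parities of the first $\ell$ cells that are not full, and fails if there are fewer.

For the last claim, the distribution of $S$ is invariant under permutations within a cell. A cell of size $m\ge d/(4\ell)$ contains at most $tm/d+1$ positions of $S$ in expectation. Dividing by $m$ gives the bound. ∎

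### A.4 Forgery

*Proof of Theorem 2.6.* We have $t=O(\lambda\log s/\delta)$, so $k=O(\delta^{-1}\lambda^2\log^3s)$.

If $d<k$, Arthur answers $l$ only when $f(x)=l$. In that case $x$ itself is an attack with target $l$, and the other claims are immediate.

Now let $d\ge k$. Then $d\ge8\ell$ and $|S_0|\le d/8+t\le d/4$, so Lemma 3.1 applies.

**Completeness.** Arthur recovers Merlin's message. The openings are valid, the proof passes every test, and the opened entries are shown. Merlin adds at most $t+2\ell$ pixels to $E(y)$.

**Blindness.** Suppose $f(y)\ne0$. The root $R$ is uniform, because no other hash query of Merlin names the root node. Given Hash, the challenge is uniform. Given Hash and Chal, the string $B\oplus\mathrm{Pad}(R)$ is uniform. Thus the message is uniform and independent of the chosen entries. For $f(y)=0$ this holds by construction.

With uniform weights and empty $E$, the set $S_0$ consists of $t$ independent uniform positions. The distribution of the mask therefore does not depend on $y$. By Lemma 3.1, its marginals are at most $(t+4\ell)/d\le k/d$.

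**Soundness.** Fix $x$ and $l$. Run Morgana and then Arthur on her output, sampling each oracle value when it is first requested. Arthur makes at most $\ell\le k$ calls, so there are at most $Q=T+k$ in total.

*Step 1: collisions.* Call a $\sigma$-bit string *seen* once it has occurred as an answer of Hash, as a child label in a query to Hash, or as the root in a query to Chal. Let $\mathrm{Bad}$ be the event that a new query to Hash is answered by a string already seen. At most $3Q$ strings are ever seen, so

$$\mathbb P[\mathrm{Bad}]\le3Q^2\,2^{-\sigma}\le(Q2^{-\lambda})^2 .$$

*Step 2: extraction.* When $\mathrm{Chal}(l,R)$ is first queried, and before it is answered, build a string $W_R$ as follows. Label the root by $R$. Whenever a node $v$ has label $a$ and an earlier query gave $\mathrm{Hash}(v,a',a'')=a$, label its children $a',a''$, using the first such query. Read off the bits at the leaves, taking $0$ where a label is missing or malformed.

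Outside $\mathrm{Bad}$, every opening that Arthur accepts under $(l,R)$ agrees with $W_R$. To see this, follow the opening down from the root. Suppose its label $a$ at $v$ equals the extracted one. Then $a$ was seen by the time of extraction. Arthur verifies an equation $\mathrm{Hash}(v,a',a'')=a$. This query was first made before the extraction, since otherwise $\mathrm{Bad}$ occurs. For the same reason, no other query has the answer $a$. So the labels of the children also equal the extracted ones.

*Step 3: the challenge.* Write $W_R=(u,\pi)$. Call $R$ *explained* if $u$ is within relative distance $\theta$ of $u(y)$ for some $\delta$-attack $y$ on $x$ with target $l$. If $R$ is not explained, one of two cases holds.

- The word $u$ is farther than $\theta$ from $C_l^{-1}(1)$. Then $W_R$ fails at least a $\gamma\theta$-fraction of the tests.
- The word $u$ is within $\theta$ of some $u(y)$ with $f(y)=l$ and $\Delta(y,x)\ge\delta$. The two words have length $2L\beta$, so they differ in at most $2L\beta\theta\le\delta L/2$ bits. At least $\delta L$ entries of $u(y)$ are not pixels of $x$. Hence at least a fraction $\delta/2\ge\gamma\theta$ of the entries of $u$ are not pixels of $x$.

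The challenge is drawn after $W_R$ is fixed. In either case, the probability that $W_R$ passes all chosen tests and that all its chosen entries are pixels of $x$ is at most $(1-\gamma\theta)^t\le2^{-\lambda}$.

Morgana's feature is contained in $x$. By Step 2 and a union bound over the challenge queries,

$$\mathbb P[\text{Arthur answers }l\text{ and no root is explained}]\le(Q2^{-\lambda})^2+Q2^{-\lambda}.$$

This is at most $2Q2^{-\lambda}$ when $Q\le2^\lambda$. For larger $Q$ the claimed bound is trivial.

*Step 4: the attacker.* The attacker performs this simulation. For each extracted word, it decodes every copy of the codeword in the second half. It outputs a decoded input that is a $\delta$-attack with target $l$, if there is one.

If $R$ is explained by $y$, the second half has at most a fraction $2\theta\le\rho$ of errors. Some copy then has at most a fraction $\rho$ of errors and decodes to $y$. So the attacker succeeds whenever a root is explained, and its overhead is polynomial. ∎

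### A.5 Information in the Forged Features

*Proof of Corollary 3.2.* Let $\nu$ be the common distribution of the masks. Exchanging the expectations over $y$ and the oracle gives

$$\mathbb E\,I(M)=\mathbb E_{S\sim\nu}\,I(c;x_S), \tag{3}$$

where the right side is ordinary mutual information.

For part 1, apply Theorem 2.6 with $\delta=r/d$. The error bounds follow because attacks with the wrong target exist only on the exceptional set.

For independent pixels and $i\notin U$, we have $I(c;x_i\mid x_U)=H(x_i)-H(x_i\mid c,x_U)$. This does not decrease when $U$ grows. The chain rule therefore gives

$$I(c;x_S)\le\sum_{i\in S}I(c;x_i\mid x_1,\dots,x_{i-1}).$$

Each position lies in $S$ with probability at most $k/d$. Thus (3) is at most $(k/d)\,I(c;x)\le k/d=O(\lambda^2\log^3s/r)$.

For part 2, run the protocol on the proxies, and let Arthur ignore $x_0$. Take $f(y)=\mathrm{sign}\sum_{i=1}^d y_i$ and $\delta=b/4$. By Hoeffding's inequality, $x_0\sum_{i=1}^dx_i\ge bd/2$ except with probability $e^{-b^2d/8}$. On this event $f$ is correct, and changing fewer than $bd/4$ proxies cannot change the sign.

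The proxies are independent given the class, so

$$I(c;x_S)\le|S|\,\big(1-H_b(\tfrac{1+b}2)\big)\le kb^2 .$$

Inserting this into (3) completes the proof. ∎

*Proof of Corollary 3.3.* Let $f$ equal $c$ on $D$ and $0$ elsewhere. Interpolation computes it in size $\mathrm{poly}(d)$. Points from different classes differ in at least $d/2$ pixels, so no data point has a $\frac12$-attack with the wrong target.

Part 1 follows from Theorem 2.6 with uniform weights, empty $E$ and $\lambda=\lceil\log^2d\rceil$. Since $k\le\lfloor d/2\rfloor$ for large $d$, we have $I(M)=0$.

For the other parts we use the theorem of Bazzi (2009). There is a constant $C$ such that, if any $C\log^2(n/\eta)$ bits of a distribution are independent and uniform, then every DNF with $n$ terms has acceptance probability within $\eta$ of its value under the uniform distribution.

Let $F$ be a set of features with at most $k'$ pixels each. Containing a feature from $F$ is a DNF in the bits of the input, with at most $(d|\Sigma|+1)^{k'}$ terms, where $|\Sigma|<2d$. In either class, any $\lfloor d/2\rfloor$ bits are independent and uniform. Taking $\eta=1/20$ and $k'\le c_0\sqrt d/\log d$ for a small constant $c_0$ gives

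$$|\mathbb P_1[F^*]-\mathbb P_{-1}[F^*]|\le1/10. \tag{4}$$

For part 3, fix the key of any protocol of this size. Then $\mathbb P_l[F_l^*]$ is at least its completeness in class $l$. Exhaustive search fools Arthur on every point of class $-l$ in $F_l^*$. Applying (4) and averaging over $l$ and the key gives $\epsilon_s\ge1-\epsilon_c-1/10$.

For part 2, the forged protocol has $\mathbb P_l[F_l^*]=1$, so $\mathbb P_{-l}[F_l^*]\ge9/10$ by (4). Each $z\in F_l$ is equally likely in both classes. Hence $\kappa_l(z,F_l)=1/\mathbb P_{-l}[F_l^*]\le10/9$.

In the definition of $\alpha$, the denominator is $1$ and the numerator is at most $\frac{10}9\,\mathbb P_{-l}[A(\widehat M(x))=l]$. Bounding the minimum over $l$ by the average, and then averaging over the oracle, gives $\mathbb E\,\alpha\le\frac{10}9\epsilon_s$. ∎

### A.6 Cross-Examination

*Proof of Theorem 2.7.* Call $A(M(y_j))$ the *vote* of round $j$. By Markov's inequality, the probability that at least $2k$ votes are zero is at most $2\epsilon_a$. So with probability at least $1-\epsilon$, all of the following hold:

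- $A(M(x))=c(x)$.
- At least $2k+1$ votes are non-zero.
- In every round with the vote $-c(x)$, the features $M(y_j)$ and $M(x)$ disagree at a shared position.

Consider a round with the wrong vote, and let $i$ be such a position. The input $y_j$ contains $z_{j-1}\subseteq x$ and differs from $x$ at $i$. Hence $i$ is not shown in $z_{j-1}$, but it is shown in $z_j$. Each wrong vote thus reveals a new position of $M(x)$, and there are at most $k$ wrong votes. It follows that the majority of the non-zero votes equals $c(x)$ with probability at least $1-\epsilon$.

Let $\omega$ denote the coins of $G$. If the run on $(x,\omega)$ outputs $z$, then the run on $(x',\omega)$ is identical for every $x'\supseteq z$, because it reads only pixels of $z$. The event $M^*(x)=z$ therefore has the form $\{z\subseteq x\}\cap\{\omega\in\Omega_z\}$. Conditioned on it, $x$ has the distribution $\mathcal D(\cdot\mid z\subseteq x)$ and is independent of $\omega$. The votes depend only on $z$ and $\omega$.

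Let $p_z$ be the smaller of the two class probabilities given $z\subseteq x$. Conditioned on $M^*(x)=z$, the majority vote errs with probability at least $p_z$. Hence $\mathbb E\,p_z\le\epsilon$, and

$$1-\Pr(M^*)=\mathbb E[2p_z(1-p_z)]\le2\epsilon,\qquad H(c)-I(M^*)=\mathbb E\,H_b(p_z)\le H_b(\epsilon).$$

The last step uses Jensen's inequality and $\epsilon\le1/2$. ∎
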